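# How Often Must Coupled Decision Makers Communicate? A Condition for Strongly Convex Costs That Is Necessary and Sufficient up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several decision makers minimize a $\mu$-strongly convex cost made of private terms and interaction terms $f_a$. Each $f_a$ has a $K_a$-Lipschitz gradient and need not be convex. It can be examined only through an exchange of decisions and derivatives among the decision makers whom it involves. Exchanges are instantaneous and may carry several vectors, local computation is free, and the dimension is unrestricted. Let $N_a\ge1$ and $\varepsilon\le 1/4$. We show that, up to absolute constants, $N_a\ln(1/\varepsilon)$ expected exchanges on each term can guarantee a reduction of the expected excess cost by the factor $\varepsilon$ if and only if $\sum_{a\ni i}K_a^2/N_a^4\le\mu^2$ for every decision maker $i$. Sufficiency is shown by an asynchronous algorithm with independent random clocks. Necessity holds for randomized and event-driven protocols whose expected number of evaluations is bounded independently of the dimension. For pairwise interactions we deduce a local design rule, in which frequencies follow the two-fifths power of the couplings.

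## 1. Introduction

The subject of this paper is the amount of communication needed by a group of cooperating decision makers, each of whom controls part of a decision vector and knows part of a cost function. They may be the processors of a parallel machine or the divisions of an organization.

We start from the paper cited as [Source]; see also [Tsitsiklis, Bertsekas and Athans, 1986]. It proposes that two decision makers should communicate more often when their subproblems are more strongly coupled. It supports this principle with a convergence theorem for an asynchronous gradient algorithm, whose hypothesis bounds a sum of products of couplings and ages of information. It leaves three matters open.

1. The hypothesis is sufficient, but may be far from necessary.
2. No convergence rate is obtained, so a best design of the information flows cannot be selected.
3. Sending messages only after substantial changes might save many of them.

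All three lead to a question that does not refer to a particular algorithm: which combinations of communication frequencies allow an organization to solve its problem? We answer it for $\mu$-strongly convex costs, with instantaneous exchanges and free local computation.

Consider pairwise interactions. Let $K_{ij}$ bound the curvature of the interaction between $i$ and $j$. Let $N_{ij}\ge1$ be the number of their exchanges for each factor $e$ by which the excess cost falls. Up to absolute constants, and in the worst case over costs of any dimension, these frequencies are feasible if and only if

$$\sum_j \frac{K_{ij}^2}{N_{ij}^4}\le\mu^2\qquad\text{for every } i. \tag{1.1}$$

The constants do not depend on the number of decision makers, on the interaction graph, or on how unequal the couplings are. No logarithmic factor is lost.

Section 2 gives the model and discusses earlier work. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats the design problem and event-driven communications.

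## 2. General Framework and Earlier Results

Decision maker $i\in\{1,\dots,M\}$ controls a vector $x_i$ in a Euclidean space. The cost is a finite sum

$$J(x)=\sum_{i=1}^M g_i(x_i)+\sum_a f_a(x), \tag{2.1}$$

where $f_a$ depends only on the decisions of a group $S_a$. We write $a\ni i$ for $i\in S_a$. The main case is that of pairs. The additive cost of [Source] is obtained by taking one term $f_a$ for each division.

**Assumption.** For given positive numbers $\mu$ and $K_a$, the cost $J$ is $\mu$-strongly convex and each $\nabla f_a$ is $K_a$-Lipschitz. Each $\nabla g_i$ is Lipschitz, with an arbitrary constant.

We call such costs, in any dimensions, *admissible*. As in [Source], the individual terms need not be convex. We write $x^*$ for the minimizer, $J^*=J(x^*)$, and $x^0$ for the initial decision.

Decision maker $i$ knows $g_i$. Knowledge of $f_a$ is divided among the members of $S_a$, who must send each other decisions and derivatives in order to evaluate it. Accordingly, an *exchange on $a$* consists of choosing a finite nonempty list of points and learning the values and gradients of $f_a$ at those points.

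A *protocol* is a measurable, possibly randomized, rule that performs exchanges, stops, and outputs a point $\hat x$. It knows $\mu$, the $K_a$, $x^0$ and all the $g_i$. Each choice may depend on everything learned so far, anywhere in the organization. This freedom strengthens our lower bounds; our algorithm does not use it.

We require the expected total number of listed points to be at most some constant $Q$, independent of the cost and of the dimensions. The size of $Q$ is immaterial. The requirement only prevents one exchange from conveying an entire function. A protocol is *$\varepsilon$-accurate* if

$$E[J(\hat x)-J^*]\le\varepsilon\,(J(x^0)-J^*)$$

for every admissible cost and every $x^0$. We denote its number of exchanges on $a$ by $n_a$.

Earlier results fall into three groups.

### A. Methods with several frequencies

Gradient sliding [Lan and Ouyang, 2022; Kovalev et al., 2022] treats two terms and evaluates each at its own optimal frequency. Zhang and Jaillet [2025] give a primal-dual method with several time scales. Even, Hendrikx and Massoulié [2021] analyze asynchronous gossip with link-dependent rates and delays. Luo, Rodomanov and Stich [2026] relate the number of synchronous rounds for saddle problems to the coupling between the players.

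If every $f_a$ is convex and the $g_i$ carry the strong convexity, proximal methods attain frequencies of order $1+\sqrt{K_a/\mu}$ [Chambolle et al., 2018]. The terms then do not compete with each other. Condition (1.1) shows how they compete when only the total is convex.

### B. Randomized methods for sums of nonconvex terms

These are the closest results. Suppose that $n$ terms share one variable and have a strongly convex sum. Accelerated variance reduction needs about

$$n+n^{3/4}\Big(\sum_aK_a/\mu\Big)^{1/2} \tag{2.2}$$

evaluations per factor $e$ of accuracy [Shalev-Shwartz, 2016; Allen-Zhu, 2018]. Lin et al. [2023] give a counterpart for communication with a server.

For equal $K_a$, (2.2) agrees with (1.1). For unequal $K_a$, these methods revisit every term at a common outer frequency, however weak the term is. Our count of exchanges replaces the second term of (2.2) by $(\sum_aK_a^{2/5})^{5/4}/\sqrt\mu$. This is never larger, by Hölder's inequality, and it can be smaller by a factor of order $n^{3/4}$.

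### C. Lower bounds

The classical hard example is a chain of coordinates [Nesterov, 2004]. Woodworth and Srebro [2016] obtained bounds for randomized methods on sums of convex terms. We use their device of random directions hidden by flat regions.

Zhou and Gu [2019] and Lin et al. [2023] obtain the factor $n^{3/4}$ under a mean-square hypothesis, which allows an individual term to be $\sqrt n$ times more curved. We need an example that respects each $K_a$ separately, and we obtain it by replacing the chain with a weighted tree. The underlying fact, that a tree of degree $n$ has adjacency norm of order $\sqrt n$, is due to Kesten [1959].

## 3. A Distributed Accelerated Algorithm

In this section we are given numbers $N_a\ge1$ such that

$$\sum_{a\ni i}\frac{K_a^2}{N_a^4}\le\mu^2\qquad\text{for every }i. \tag{3.1}$$

Set

$$r_a=12N_a,\qquad \omega_a=\frac{K_a^2}{2\mu^2N_a^4},\qquad h_a=\ln(1+N_a^{-3/2}).$$

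Then $\sum_{a\ni i}\omega_a\le1/2$ for every $i$.

Time is continuous. Group $a$ holds an exchange at time 0 and at the points of a Poisson process of rate $r_a$. These processes are independent. At each exchange the group draws the time of its next one.

Decision maker $i$ keeps a decision $x_i$, a *target* $z_i$ toward which the decision moves, and, for each $a\ni i$, the target $z_i^a$ last announced to group $a$. All of these start at $x_i^0$. If the last exchange on $a$ took place at time $s$, the group assumes that its members follow the *plan*

$$x_i^a(t)=z_i^a+e^{-(t-s)}\big(x_i(s)-z_i^a\big),\qquad i\in S_a.$$

Until its next exchange it uses the derivatives

$$\lambda^a(t)=\nabla f_a\big(x^a(s+lh_a)\big)\quad\text{for } s+lh_a\le t<s+(l+1)h_a,\quad l=0,1,\dots \tag{3.2}$$

Between exchanges, decision maker $i$ integrates

$$\dot x_i=z_i-x_i,\qquad \dot z_i=x_i-z_i-\frac1\mu\Big(\nabla g_i(x_i)+\sum_{a\ni i}\lambda_i^a\Big). \tag{3.3}$$

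The exchange at time 0 only produces the values (3.2). An exchange on $a$ at a time $t>0$ has three steps.

1. Each $i\in S_a$ replaces $z_i^a$ by $(z_i+\omega_az_i^a)/(1+\omega_a)$ and announces $(x_i,z_i^a)$. This defines the new plan.
2. The values (3.2) needed before the next exchange are computed and returned. The first is $\nabla f_a(x(t))$.
3. Each $i\in S_a$ sets
$$z_i=z_i^a-\frac{\nabla_if_a(x(t))-\lambda_i^a(t-)}{\mu r_a}.$$

With exact gradients, (3.3) is the usual accelerated flow, and we use its standard Lyapunov function [Wilson, Recht and Jordan, 2021]. Its combination with Poisson clocks follows [Even et al., 2021]. Step 3 removes the bias of old derivatives, as in [Defazio, Bach and Lacoste-Julien, 2014]. Extrapolation against stale information appears in [Fang, Huang and Lin, 2018; Gürbüzbalaban et al., 2026].

The additional ingredient is the averaging in Step 1, which pulls the target slightly toward the previous announcement. It damps the motion that group $a$ cannot predict, at that group's own time scale. Condition (3.1) says that the weights $\omega_a$ of these pulls have a bounded sum for each decision maker.

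**Theorem 3.1.** *Let $N_a\ge1$ satisfy (3.1). For every admissible cost and every $t\ge0$,*

$$E[J(x(t))-J^*]\le\tfrac52\,e^{-t/2}\,(J(x^0)-J^*). \tag{3.4}$$

*Consequently, for $0<\varepsilon\le1/4$ there is an $\varepsilon$-accurate protocol with $E\,n_a\le41N_a\ln(1/\varepsilon)$ for all $a$.*

**Proof.** The process is well defined, since (3.3) is a Lipschitz system with piecewise constant forcing. Let $\|\cdot\|_a$ be the norm of the components in $S_a$. On those components put

$$u^a=x-x^a,\qquad v^a=z-z^a,\qquad \delta^a=\nabla f_a(x)-\lambda^a .$$

Define

$$V_0=J(x)-J^*+\frac\mu2\|z-x^*\|^2,\qquad V=V_0+\mu\sum_a\omega_a\Big(\frac12\|z^a-x^*\|_a^2+\frac{r_a^2}{24}\|u^a\|^2\Big).$$

*Between exchanges.* We have $\mu\dot z=\mu(x-z)-\nabla J(x)+\sum_a\delta^a$. Hence

$$\dot V_0=-\langle\nabla J(x),x-x^*\rangle+\frac\mu2\big(\|x-x^*\|^2-\|z-x^*\|^2-\|x-z\|^2\big)+\sum_a\langle\delta^a,z-x^*\rangle .$$

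Strong convexity gives

$$\dot V_0\le-V_0-\frac\mu2\|x-z\|^2+\sum_a\langle\delta^a,z-x^*\rangle. \tag{3.5}$$

The vector $z^a$ is constant and $\dot u^a=v^a-u^a$, so

$$\frac d{dt}\|u^a\|^2\le\Big(\frac{r_a}2-2\Big)\|u^a\|^2+\frac2{r_a}\|v^a\|^2. \tag{3.6}$$

*At an exchange on $a$.* All quantities below are taken just before the exchange. Put $\omega'=\omega_a/(1+\omega_a)$, so that $\frac23\omega_a\le\omega'\le\frac13$. The exchange has three effects on $V$.

- Replacing both $z$ and $z^a$ on $S_a$ by their weighted mean $z-\omega'v^a$ lowers $V$ by $\frac12\mu\omega'\|v^a\|^2$.
- Resetting the plan makes $u^a$ zero.
- The correction in Step 3 adds
$$-\frac1{r_a}\langle\delta^a,z-x^*\rangle+\frac{\omega'}{r_a}\langle\delta^a,v^a\rangle+\frac{\|\delta^a\|^2}{2\mu r_a^2}.$$

The middle term is at most $\frac14\mu\omega'\|v^a\|^2+\omega'\|\delta^a\|^2/(\mu r_a^2)$. The jump $\Delta_aV$ therefore satisfies

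$$r_a\Delta_aV\le-\langle\delta^a,z-x^*\rangle+\frac{\|\delta^a\|^2}{\mu r_a}-\mu\omega_a\Big(\frac{r_a}6\|v^a\|^2+\frac{r_a^3}{24}\|u^a\|^2\Big). \tag{3.7}$$

*The mean rate of change.* Let $\mathcal LV=\dot V+\sum_ar_a\Delta_aV$. The terms linear in $\delta^a$ cancel. Using $r_a=12N_a$ in (3.5)–(3.7), we obtain

$$\mathcal LV\le-V_0-\frac\mu2\|x-z\|^2+\sum_a\Big[\frac{\|\delta^a\|^2}{\mu r_a}-\mu\omega_a\Big(N_a\|v^a\|^2+\big(36N_a^3+\tfrac{r_a^2}{12}\big)\|u^a\|^2\Big)\Big]. \tag{3.8}$$

The point at which $\lambda^a$ was evaluated lies within $(e^{h_a}-1)\|x^a-z^a\|$ of $x^a$. Moreover, $e^{h_a}-1=N_a^{-3/2}\le1$, and $x^a-z^a=(x-z)+v^a-u^a$ on $S_a$. Thus

$$\|\delta^a\|\le K_a\big(2\|u^a\|+N_a^{-3/2}\|x-z\|_a+N_a^{-3/2}\|v^a\|\big).$$

Squaring, and using $K_a^2=2\mu^2\omega_aN_a^4$, we get

$$\frac{\|\delta^a\|^2}{\mu r_a}\le\mu\omega_a\Big(2N_a^3\|u^a\|^2+\frac12\|x-z\|_a^2+\frac12\|v^a\|^2\Big).$$

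Since $N_a\ge1$ and $\sum_{a\ni i}\omega_a\le1/2$, inequality (3.8) yields

$$\mathcal LV\le-V_0-\mu\sum_a\omega_a\Big(\frac12\|v^a\|^2+\frac{r_a^2}{12}\|u^a\|^2\Big).$$

On the other hand, $\frac12\|z^a-x^*\|_a^2\le\|z-x^*\|_a^2+\|v^a\|^2$, so

$$V\le2V_0+\mu\sum_a\omega_a\Big(\|v^a\|^2+\frac{r_a^2}{24}\|u^a\|^2\Big).$$

It follows that $\mathcal LV\le-V/2$.

The time of the next exchange determines only how many of the values (3.2) are computed. The state is therefore adapted to the past of the Poisson processes. Hence $e^{t/2}V$ is a nonnegative local supermartingale, and $EV(t)\le e^{-t/2}V(0)$. Strong convexity gives $V(0)\le\frac52(J(x^0)-J^*)$, which proves (3.4).

Finally, stop at $T=2\ln(5/(2\varepsilon))\le\frac{10}3\ln(1/\varepsilon)$. Then $En_a=1+12N_aT\le41N_a\ln(1/\varepsilon)$. At most $n_a+T/h_a$ points are listed for $f_a$, so the algorithm is a protocol in the sense of Section 2. ∎

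Two remarks concern implementation.

1. An announcement consists of two vectors. A reply contains on average at most $1+1/(r_ah_a)\le1+\sqrt{N_a}/6$ gradients. If $f_a$ is quadratic, two gradients suffice, because the plan lies on a line segment.
2. There are no global rounds. Each decision maker needs only its own cost, the messages of its groups, the parameters $\mu$, $K_a$, $N_a$ for those groups, and a clock running at the common speed.

## 4. Necessity of the Condition

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$ and $N_a\ge1$. Suppose that an $\varepsilon$-accurate protocol satisfies $En_a\le N_a\ln(1/\varepsilon)$ for all $a$ and all admissible costs. Then the numbers $50N_a$ satisfy (3.1).*

In our example the coordinates are indexed by words whose letters are interaction terms. A coordinate can be found only if its word occurs as a subsequence of the sequence of exchanges. We first show that no ordering of the exchanges accommodates a long random word.

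**Lemma 4.2.** *Let $\sigma$ be a finite sequence in which letter $a$ occurs $n_a$ times. Let $\alpha_1,\alpha_2,\dots$ be independent letters with distribution $\pi$. Let $L$ be the least $l$ for which $\alpha_1\cdots\alpha_l$ is not a subsequence of $\sigma$. Then*

$$EL\le 2\Big(\sum_a\frac{\pi_a}{n_a+1}\Big)^{-1}.$$

**Proof.** Let $\sigma$ have length $n$. For $0\le m\le n$, let $m^a$ be the first position after $m$ holding $a$, or $n+1$ if there is none. Greedy matching moves from $m$ to $m^a$ on reading $a$, and $L$ is the number of letters needed to get from $0$ to $n+1$.

Let $U(m)$ be the expected number needed from $m$, with $U(n+1)=0$. The maps $m\mapsto m^a$ are nondecreasing, so $U$ is nonincreasing. Conditioning on the first letter gives

$$\sum_a\pi_a\big(U(m)-U(m^a)\big)=1.$$

Put $T=U(0)$ and place position $m$ at the point $s_m=T-U(m)$ of $[0,T]$. The positions holding $a$ cut $[0,T]$ into $n_a+1$ intervals. Let $R_a(s)$ be the distance from $s$ to the right end of its interval.

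For $s_m<s<s_{m+1}$ we have $R_a(s)\le U(m)-U(m^a)$, and hence $\sum_a\pi_aR_a(s)\le1$. By the Cauchy–Schwarz inequality, $\int_0^TR_a\ge T^2/(2(n_a+1))$. Integration gives $T\ge\frac12T^2\sum_a\pi_a/(n_a+1)$. ∎

The next statement treats several decision makers at once, as Section 5 will require.

**Proposition 4.3.** *Let $I$ be a nonempty set of decision makers, with positive weights $\beta_i$ summing to one. For each $i\in I$, let $A_i\subset\{a:a\ni i\}$ and let $\tau_{ia}\in(0,1]$, $a\in A_i$, satisfy*

$$\Sigma_i:=\sum_{a\in A_i}K_a^2\tau_{ia}^4>50^4\mu^2 .$$

*For every $\varepsilon$-accurate protocol with $0<\varepsilon\le1/4$, there is an admissible cost for which, starting from $x^0=0$,*

$$\sum_{i\in I}\beta_i\sum_{a\in A_i}\frac{K_a^2\tau_{ia}^5}{\Sigma_i}\,E(n_a+1)>2\ln(1/\varepsilon). \tag{4.1}$$

**Proof.** Suppose that (4.1) fails for every admissible cost. Put $\gamma=1/50$. Choose $\nu\in(\mu,1.02\mu]$ with $\nu<\gamma^2\sqrt{\Sigma_i}$ for all $i\in I$. In Steps 1–3 we fix $i\in I$ and mostly omit it from the notation.

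*Step 1. A quadratic on a tree.* Let $\pi_a$ be the probability distribution on $A_i$ proportional to $K_a^2\tau_a^3$, and let $\bar\tau=\sum_a\pi_a\tau_a$. Then

$$\pi_a/\bar\tau=K_a^2\tau_a^3/\Sigma. \tag{4.2}$$

Consider the tree of words $w$ over $A_i$ of length at most $D$, with edges $(w,wa)$. Let $\phi_w$ be the product of $\pi_a$ over the letters of $w$. Let $\tau(w)=\tau_a$ if $w$ ends in $a$, and let $\tau(\emptyset)=0$. Define

$$p_w=\begin{cases}\phi_w(\tau(w)+\bar\tau),&|w|<D,\\ \phi_w(\tau(w)+1/\gamma),&|w|=D,\end{cases}\qquad B_a=\frac{1-\gamma^2\tau_a^2}{2\gamma^2\tau_a},\qquad \zeta_a=\frac{1-\gamma\tau_a}{1+\gamma\tau_a}.$$

For real variables $\xi_w=\sqrt{p_w}\,y_w$, let

$$q(\xi)=\frac\nu2\sum_wp_wy_w^2+\frac\nu2\sum_{(w,wa)}\phi_{wa}B_a(y_w-y_{wa})^2-\frac{\nu\sqrt\beta}\gamma\,y_\emptyset .$$

This function is $\nu$-strongly convex in $\xi$. Its minimizer $\xi^*$ is given by $y^*_\emptyset=\sqrt\beta$ and $y^*_{wa}=\zeta_ay_w^*$.

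To check this, note that $B_a(1-\zeta_a)=1/\gamma-\tau_a$ and $B_a(1/\zeta_a-1)=1/\gamma+\tau_a$. At an interior word, the derivative with respect to $y_w$, divided by $\nu\phi_wy_w^*$, is

$$\tau(w)+\bar\tau+\sum_a\pi_a(1/\gamma-\tau_a)-(1/\gamma+\tau(w))=0 .$$

At the root, the linear term supplies the last bracket. At a leaf, the term $1/\gamma$ in $p_w$ replaces the two middle terms. In particular, $q(0)-q(\xi^*)=\beta\nu/(2\gamma)$.

Expanding $q$, we may write

$$q(\xi)=\frac12\sum_wG_w\xi_w^2-b\,\xi_\emptyset-\sum_{(w,wa)}k_{wa}\xi_w\xi_{wa}.$$

On each edge we have $p_w\ge\phi_w\bar\tau$ and $p_{wa}\ge\phi_{wa}\tau_a$. By (4.2),

$$0<k_{wa}=\frac{\nu\phi_{wa}B_a}{\sqrt{p_wp_{wa}}}\le\frac{\nu}{2\gamma^2}\sqrt{\frac{\pi_a}{\bar\tau\tau_a^3}}=\frac{\nu K_a}{2\gamma^2\sqrt\Sigma}<\frac{K_a}2. \tag{4.3}$$

*Step 2. The part of the minimizer that a sequence misses.* Let $\sigma$ be a finite sequence of exchanges, and let $W$ be the set of words that are subsequences of it. This set is closed under taking prefixes. Take $\alpha_l$ and $L$ as in Lemma 4.2, ignoring exchanges outside $A_i$, and put

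$$Y=E_\alpha\prod_{l\le L}\zeta_{\alpha_l}^2\in[0,1].$$

We have $\zeta_a\ge e^{-3\gamma\tau_a}$. Jensen's inequality and Wald's identity give $Y\ge\exp(-6\gamma\bar\tau\,E_\alpha L)$. Also,

$$\bar\tau^2\le\Big(\sum_a\frac{\pi_a}{n_a+1}\Big)\Big(\sum_a\pi_a\tau_a^2(n_a+1)\Big).$$

Combining these with Lemma 4.2 and (4.2), we obtain

$$Y\ge\exp\Big(-12\gamma\sum_a\frac{K_a^2\tau_a^5}{\Sigma}(n_a+1)\Big). \tag{4.4}$$

Suppose that $\sigma$ has length less than $D$, so that $L\le D$. Write $y_l$ for the value of $y^*$ at $\alpha_1\cdots\alpha_l$. By the definition of $p_w$,

$$\sum_{w\notin W}(\xi_w^*)^2\ge E_\alpha\Big[\sum_{l=L+1}^D\tau_{\alpha_l}(y_{l-1}^2+y_l^2)+\frac{y_D^2}\gamma\Big].$$

Direct computation gives $\tau_a(1+\zeta_a^2)\ge(1-\zeta_a^2)/(2\gamma)$. Each summand is thus at least $(y_{l-1}^2-y_l^2)/(2\gamma)$. Telescoping yields

$$\sum_{w\notin W}(\xi_w^*)^2\ge\frac{\beta Y}{2\gamma}. \tag{4.5}$$

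*Step 3. Hiding the coordinates.* Let $x_i$ consist of one block $x_{i,w}\in\mathbb R^d$ for each word. Let $e_\emptyset$ be a fixed unit vector, and let the other $e_w$ be independent uniformly distributed unit vectors. Put $\xi_w=\langle e_w,x_{i,w}\rangle$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. For $\Lambda\ge1$ define

$$g_i(x_i)=\frac12\sum_wG_w\|x_{i,w}\|^2-b\,\xi_\emptyset,$$

$$f_{ia}(x_i)=-\sum_{|w|<D}k_{wa}\,\xi_w\xi_{wa}\;\chi\Big(\frac1\Lambda\ln\frac{\xi_w^2+\xi_{wa}^2}{1+\|x_i\|^2}\Big). \tag{4.6}$$

A summand is taken to be zero where $\rho^2:=\xi_w^2+\xi_{wa}^2$ vanishes. It is then zero near such points, and so it is smooth. Note that $g_i$ does not involve the random vectors.

Since $\rho\le\|x_i\|$, the logarithm has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. The product $\xi_w\xi_{wa}$ is $O(\rho^2)$ and has gradient of norm $\rho$. Hence the Hessian of a summand differs from $-k_{wa}\chi\nabla^2(\xi_w\xi_{wa})$ by $O(1/\Lambda)$, uniformly in $x_i$, $d$ and the $e_w$. For fixed $D$ and all large $\Lambda$, we draw three conclusions.

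- Each word meets at most two edges with letter $a$. By (4.3), $\|\nabla^2f_{ia}\|\le K_a$.
- The Hessian form of $g_i+\sum_af_{ia}$ in a direction $v$ is at least
$$\sum_wG_w\|v_w\|^2-2\sum_{(w,wa)}k_{wa}\|v_w\|\,\|v_{wa}\|-O(1/\Lambda)\|v\|^2 .$$
The first two terms are the Hessian form of $q$ at $(\|v_w\|)_w$, which is at least $\nu\|v\|^2$. The sum $g_i+\sum_af_{ia}$ is therefore $\mu$-strongly convex.
- All the factors $\chi$ equal 1 near the point $x_{i,w}^*=\xi_w^*e_w$. This point is therefore the minimizer, and the minimum is $q(\xi^*)$.

Make this construction independently for each $i\in I$. Put $f_a(x)=\sum_{i\in I:\,a\in A_i}f_{ia}(x_i)$, and put $g_j=\frac\mu2\|x_j\|^2$ for $j\notin I$. The Hessian of $f_a$ is block diagonal, so the resulting cost is admissible. It satisfies $J(0)-J^*=\nu/(2\gamma)$.

*Step 4. What the protocol can find.* At any stage of a run, call a word *exposed* if it is a subsequence of the exchanges already completed. Call a listed point, or the output, *regular* if

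$$|\xi_w|\le\tfrac12e^{-\Lambda}(1+\|x_i\|^2)^{1/2}$$

for every $i\in I$ and every word $w$ of its tree that is unexposed when the point is chosen. Call the run regular if it lists fewer than $D$ points and if these points and the output are regular.

Compare the real run with a modified one, in which an exchange on $a$ is answered using only the summands of (4.6) with $w$ exposed. (Extend the protocol arbitrarily to answers that it never meets.) If $w$ is unexposed, then so is $wa$, and the omitted summand vanishes near every regular point. The two runs therefore agree up to and including the choice of the first irregular point.

In the modified run, each answer involves only vectors $e_w$ whose words are exposed at the end of that exchange. Conditionally on the past, the remaining vectors are still uniform. By Chebyshev's inequality, a given point violates regularity at a given word with probability at most $4e^{2\Lambda}/d$. If the trees have $Z$ words in all, it follows that

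$$P(\text{the real run is not regular})\le\frac QD+\frac{4e^{2\Lambda}DZ}d. \tag{4.7}$$

*Step 5. Conclusion.* Let $Y_i$ be the quantity of Step 2 for decision maker $i$ and the sequence of exchanges in the real run. On a regular run,

$$\|\hat x-x^*\|^2\ge\frac1{2\gamma}\sum_i\beta_iY_i-o(1),$$

where $o(1)$ tends to zero as $\Lambda\to\infty$ with $D$ fixed, uniformly in $d$ and in the run. Indeed, if $\|\hat x\|\le2\|x^*\|$, the unexposed coordinates of $\hat x$ are $O(e^{-\Lambda})$ and (4.5) applies. Otherwise $\|\hat x-x^*\|\ge\|x^*\|$, and (4.5) again gives the bound.

We assumed that (4.1) fails for every cost. It therefore fails after averaging over the $e_w$. By (4.4) and Jensen's inequality,

$$E\sum_i\beta_iY_i\ge\varepsilon^{24\gamma}=\varepsilon^{0.48}.$$

Accuracy and strong convexity now give

$$\varepsilon\,\frac\nu{2\gamma}\ge\frac\mu{4\gamma}\Big(\varepsilon^{0.48}-P(\text{the run is not regular})\Big)-o(1).$$

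Let $d\to\infty$, then $\Lambda\to\infty$, then $D\to\infty$. By (4.7), $\varepsilon^{0.52}\ge\mu/(2\nu)>0.49$. This is impossible, because $4^{-0.52}<0.487$. ∎

**Proof of Theorem 4.1.** Suppose that $\sum_{a\ni i}K_a^2/N_a^4>50^4\mu^2$ for some $i$. Apply Proposition 4.3 with $I=\{i\}$, $A_i=\{a:a\ni i\}$ and $\tau_{ia}=1/N_a$. Since $E(n_a+1)\le2N_a\ln(1/\varepsilon)$, the left side of (4.1) is at most $2\ln(1/\varepsilon)$, a contradiction. ∎

Two remarks delimit the result.

1. The theorem applies to budgets with some $N_a<1$ after those numbers are replaced by 1. We do not determine how far below 1 the frequency of a very weak interaction can be taken.
2. The example uses the curvature of one division's cost with respect to another division's decision, which is among the couplings allowed in [Source]. For narrower classes, such as purely bilinear interactions, we have proved only sufficiency.

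## 5. Consequences for Organizational Design

Suppose that every group is a pair and that an exchange on $a$ has price $c_a>0$. The designer wants to minimize the expected total price of reaching accuracy $\varepsilon$, for the worst admissible cost. Denote the infimum over all $\varepsilon$-accurate protocols by $\Pi(\varepsilon)$.

Let each decision maker $i$ compute

$$s_i=\sum_{a\ni i}K_a^{2/5}c_a^{4/5},\qquad N_{ia}=\frac{s_i^{1/4}}{\sqrt\mu}\,\frac{K_a^{2/5}}{c_a^{1/5}}, \tag{5.1}$$

and request the frequency $N_{ia}$ on link $a$. Link $a=\{i,j\}$ adopts

$$N_a=\max\{1,N_{ia},N_{ja}\}. \tag{5.2}$$

Put $C_i=s_i^{5/4}/\sqrt\mu$, $C=\sum_iC_i$ and $c=\sum_ac_a$.

**Theorem 5.1.** *For pairwise interactions and $0<\varepsilon\le1/4$,*

$$\Big(\frac C{120}-3c\Big)\ln\frac1\varepsilon\ \le\ \Pi(\varepsilon)\ \le\ 41\,(C+c)\ln\frac1\varepsilon .$$

*The algorithm of Section 3 with frequencies (5.2) achieves the upper bound.*

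**Proof.** Ignore decision makers without links. From (5.1),

$$\sum_{a\ni i}c_aN_{ia}=C_i,\qquad \frac{K_a^2}{N_{ia}^5}=\frac{\mu^2c_a}{C_i}. \tag{5.3}$$

Hence $\sum_{a\ni i}K_a^2/N_{ia}^4=\mu^2$, and the frequencies (5.2) satisfy (3.1). Since $\sum_ac_aN_a\le c+C$, Theorem 3.1 gives the upper bound.

For the lower bound, define

$$A_i=\{a\ni i:N_{ia}\ge60\},\qquad C_i'=\sum_{a\in A_i}c_aN_{ia},\qquad I=\{i:C_i'\ge C_i/2\},$$

and let $C'=\sum_{i\in I}C_i'$. For $i\notin I$ we have $C_i<120\sum_{a\ni i}c_a$. Each link has two ends, so $C'\ge(C-240c)/2$. If $I$ is empty, the asserted bound is trivial.

Otherwise take $\tau_{ia}=60/N_{ia}$ and $\beta_i=C_i'/C'$. By (5.3),

$$\Sigma_i=60^4\mu^2\,\frac{C_i'}{C_i}>50^4\mu^2,\qquad \beta_i\frac{K_a^2\tau_{ia}^5}{\Sigma_i}=\frac{60c_a}{C'}.$$

Proposition 4.3 supplies a cost for which $120\sum_ac_aE(n_a+1)>2C'\ln(1/\varepsilon)$. Thus

$$\sum_ac_aEn_a\ge\Big(\frac C{120}-2c\Big)\ln\frac1\varepsilon-c .$$

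The claim follows because $\ln(1/\varepsilon)>1$. ∎

The rule is therefore optimal within an absolute factor whenever $C\ge720c$, that is, whenever the requested frequencies are on average above an absolute constant. With equal prices, each decision maker divides its requests in proportion to $K_a^{2/5}$. The level of the requests also rises, through $s_i^{1/4}$, with its other couplings.

For example, let one decision maker have $n$ partners, with unit prices and couplings $K_j=Kj^{-5/2}$. The rule uses on the order of $n+(1+\ln n)^{5/4}\sqrt{K/\mu}$ exchanges per factor $e$ of accuracy. The bound (2.2) is of order $n+n^{3/4}\sqrt{K/\mu}$.

In [Source], the frequencies are to be set by a supervisor who monitors all the couplings. In our setting that level can be dispensed with. Apart from $\mu$, the frequency (5.2) depends only on the couplings and prices at the two ends of the link.

### Event-Driven Communications

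An event-driven protocol can move its exchanges to wherever the problem turns out to be difficult. Its largest total could thus be much smaller than the sum of its largest counts on the separate links.

Theorem 5.1 accounts for this possibility, because its lower bound uses a single cost that is difficult at all the relevant decision makers at once. The algorithm of Section 3, by contrast, chooses its exchange times without looking at the cost. Hence, in the worst case over admissible costs, event-driven timing saves at most an absolute factor over independent random timing, apart from an additive term of order $c\ln(1/\varepsilon)$. Larger savings remain possible on particular costs.

## 6. Conclusions

For strongly convex costs whose interaction terms have bounded curvature, we have determined, up to absolute constants, which frequencies $N_a\ge1$ of instantaneous exchanges are feasible in unrestricted dimension. There is one condition for each decision maker: the squares of its couplings, divided by the fourth powers of the frequencies, must sum to at most a constant times $\mu^2$. For pairwise interactions this gives a local design rule and bounds the worst-case benefit of event-driven communications.

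We have not treated transmission delays or nonconvex total costs, both of which the convergence theorem of [Source] allows. It also remains open whether the same frequencies can be attained for nonquadratic interactions with a bounded number of vectors in each exchange.

## References

[Source] The paper on asynchronous distributed algorithms and organizational design from which this work starts; see its Theorem 3.1, the remarks following it, and its Section 4. The title and authors were missing from the available copy.

Allen-Zhu, Z. (2018), "Katyusha X: Practical Momentum Method for Stochastic Sum-of-Nonconvex Optimization," *ICML*.

Chambolle, A., M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb (2018), "Stochastic Primal-Dual Hybrid Gradient Algorithm with Arbitrary Sampling and Imaging Applications," *SIAM J. Optimization* 28.

Defazio, A., F. Bach and S. Lacoste-Julien (2014), "SAGA: A Fast Incremental Gradient Method with Support for Non-Strongly Convex Composite Objectives," *NeurIPS*.

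Even, M., R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor (2021), "A Continuized View on Nesterov Acceleration for Stochastic Gradient Descent and Randomized Gossip," *NeurIPS*.

Even, M., H. Hendrikx and L. Massoulié (2021), "Asynchronous Speedup in Decentralized Optimization," arXiv:2106.03585.

Fang, C., Y. Huang and Z. Lin (2018), "Accelerating Asynchronous Algorithms for Convex Optimization by Momentum Compensation," preprint.

Gürbüzbalaban, M., M. H. Rafi, N. S. Aybat and W. U. Bajwa (2026), "DREAM: Delay-Resistant Acceleration with Momentum," arXiv:2610.37444.

Kesten, H. (1959), "Symmetric Random Walks on Groups," *Trans. Amer. Math. Soc.* 92.

Kovalev, D., A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari (2022), "Optimal Gradient Sliding and Its Application to Optimal Distributed Optimization under Similarity," *NeurIPS*.

Lan, G. and Y. Ouyang (2022), "Accelerated Gradient Sliding for Structured Convex Optimization," *Computational Optimization and Applications* 82.

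Lin, D., Y. Han, H. Ye and Z. Zhang (2023), "Stochastic Distributed Optimization under Average Second-Order Similarity: Algorithms and Analysis," *NeurIPS*.

Luo, R., A. Rodomanov and S. U. Stich (2026), "Efficient Gradient Methods for Distributed Saddle Problems," arXiv:2605.18604.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

Shalev-Shwartz, S. (2016), "SDCA without Duality, Regularization, and Individual Convexity," *ICML*.

Tsitsiklis, J. N., D. P. Bertsekas and M. Athans (1986), "Distributed Asynchronous Deterministic and Stochastic Gradient Optimization Algorithms," *IEEE Trans. Automatic Control* 31.

Wilson, A. C., B. Recht and M. I. Jordan (2021), "A Lyapunov Analysis of Accelerated Methods in Optimization," *J. Machine Learning Research* 22.

Woodworth, B. and N. Srebro (2016), "Tight Complexity Bounds for Optimizing Composite Objectives," *NeurIPS*.

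Zhang, J. and P. Jaillet (2025), "Multi-Timescale Primal Dual Hybrid Gradient with Application to Distributed Optimization," arXiv:2506.15387.

Zhou, D. and Q. Gu (2019), "Lower Bounds for Smooth Nonconvex Finite-Sum Optimization," *ICML*.
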